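# SHARP HÖLDER THRESHOLDS FOR THE STRONG CHIP OF INFINITE SYSTEMS OF CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that a compactly indexed, lower semicontinuous system of closed convex sets with a strong interior point has the strong CHIP if its base-set is finite dimensional. We determine how far the dimension hypothesis can be relaxed in terms of the regularity of the normals. Let the index space be Ahlfors $d$-regular, let each constraint contribute at most $r$ multipliers, and consider a quasi-relative interior point of the base-set. Prescribe lower bounds $1\ge\alpha_1\ge\alpha_2\ge\cdots>0$ for the Hölder exponents, defined as suprema, of the normals along independent directions. Some such system has the strong CHIP if and only if $\sum_n\alpha_n<\infty$. Some such system has it with at most $m$ constraints in each decomposition if and only if $\sum_{n>rm}\alpha_n\le md$. For arbitrary closed convex sets in an infinite dimensional separable space, with the same index spaces, we also identify the moduli of continuity of the normals for which the strong CHIP forces the normal cone into the weak\* closed span of the normals of a finite subsystem.

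**Key words.** infinite system of convex sets, strong conical hull intersection property, Hölder exponent, Carathéodory number

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A07, 28A78, 41A55

## 1. Introduction.

The strong conical hull intersection property (strong CHIP) of Deutsch, Li, and Ward [2] requires every normal to an intersection of convex sets to be a finite sum of normals to the individual sets. For an infinite system, it is what allows optimality to be certified by finitely many constraints.

Let $I$ be a compact metric space and let $\{C,C_i:i\in I\}$ be closed convex sets in a real normed linear space, with intersection $S$. We call $C$ the base-set. The following result of Li and Ng is the second part of [8, Theorem 4.1].

**THEOREM LN.** *The system has the strong CHIP at $x_0\in S$ if*

(a) $C\cap\operatorname{int}\bigcap_{i\in I}C_i\ne\emptyset$;

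(b) *the mapping $i\mapsto C_i$ is lower semicontinuous; and*

(c) *$C$ is finite dimensional, or $x_0$ is a boundary point of $C_i\cap\operatorname{aff}C$ in $\operatorname{aff}C$ for only finitely many $i$.*

By [8, Example 5.1], condition (c) cannot simply be deleted. Later work relates the strong CHIP of infinite systems to epigraph conditions and linear regularity [9, 13], or obtains finite multiplier rules by assuming that a cone generated by the constraints is weak\* closed [12]. We ask how much infinite dimensionality is compatible with the conclusion of Theorem LN, and give two answers.

The first concerns systems with $N_{C_i}(x_0)\subseteq A_i^*(\mathbb R^r)$ for linear maps $A_i$ into $\mathbb R^r$. Smooth inequalities with a Slater point have $r=1$. The complex restricted range constraints that motivated [8] have $r=2$. Suppose that $x_0$ is a quasi-relative interior point of $C$ and that $I$ is Ahlfors $d$-regular, for instance $I=[0,1]^d$. Let $z_1,z_2,\dots$ be directions in the closed span of $C-x_0$ that are linearly independent as functions on the normals. Suppose that $i\mapsto A_iz_n$ is Hölder of every order less than $\alpha_n$, where $1\ge\alpha_1\ge\alpha_2\ge\cdots>0$. We prove that the strong CHIP at $x_0$ implies

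$$\sum_n\alpha_n<\infty. \tag{1.1}$$

If $m$ of the sets $C_i$ suffice in every decomposition, then

$$\sum_{n>rm}\alpha_n\le md. \tag{1.2}$$

Both bounds are exact, including the case of equality in (1.2). Every sequence that they allow is realized by a system satisfying (a) and (b) and having the corresponding property at every feasible point (Theorems 5.1 and 5.2). One consequence of (1.1) is an exact criterion. In this setting, under (a) and (b) and with a common Hölder exponent on a dense set of directions, the strong CHIP holds if and only if the normals span a finite dimensional space along $C$ (Corollary 3.1).

The second answer places no restriction on the dimensions of the normal cones. In both cases of Theorem LN, the normals of some finite subsystem span a weak\* closed subspace containing $N_S(x_0)$. In separable spaces, with $I$ of finite upper box dimension, we show that this is necessary for the strong CHIP whenever the normals have a modulus of continuity that is bounded by a positive power along some sequence of scales (Theorem 3.2). If the space is infinite dimensional and $I$ has positive Hausdorff dimension, every other modulus admits a counterexample (Theorem 5.3).

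The closest earlier results that we know concern moment problems. Di Dio and Schmüdgen [3, Proposition 23 and Theorem 27] used Sard's theorem to prove that the Carathéodory number of $D$ linearly independent, sufficiently differentiable functions on $\mathbb R^d$ is at least $\lceil D/(d+1)\rceil$. This is the numerical content of (1.2) for $r=1$ and $\alpha_n\equiv1$. They also observed that space-filling curves give Carathéodory number one, even for infinitely many continuous functions [3, Example 16 and Remark 17]. Our results give the exact law between these two extremes (Corollary 5.1). For $m=r=1$, our construction is a variant of the classical Hölder Peano curves [11]. In general we must fill a cube, including its boundary, by convex combinations of a prescribed length from a set of the smallest possible dimension.

## 2. Notations and preliminary results.

Throughout, $X$ is a real normed linear space and $(I,\rho)$ is a nonempty compact metric space. Powers of $I$ carry the maximum metric. As in [8], a family $\{C,C_i:i\in I\}$ of nonempty closed convex subsets of $X$ is called a CCS-system. The normal cone of a convex set $K$ at $x\in K$ is

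$$N_K(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \text{ for all }y\in K\}.$$

Put $S_0=\bigcap_iC_i$ and $S=C\cap S_0$. Given $x_0\in S$, write

$$N_i=N_{C_i}(x_0),\qquad I(x_0)=\{i:N_i\ne\{0\}\},\qquad Z=\overline{\operatorname{span}}(C-x_0).$$

The point $x_0$ lies in the quasi-relative interior $\operatorname{qri}C$ if $N_C(x_0)=Z^\perp$; see [1]. This holds, for example, if $C$ is affine or $x_0\in\operatorname{ri}C$. We shall use the standard rule [8, Theorem 2.2]

$$C\cap\operatorname{int}S_0\ne\emptyset\quad\Longrightarrow\quad N_S(x)=N_C(x)+N_{S_0}(x)\quad(x\in S). \tag{2.1}$$

**DEFINITION 2.1.** *For $m\ge1$, let*

$$\Sigma_m=\bigcup_{i_1,\dots,i_m\in I}\big(N_C(x_0)+N_{i_1}+\dots+N_{i_m}\big).$$

*The system has the strong CHIP at $x_0$ if $N_S(x_0)=\bigcup_m\Sigma_m$. It has the strong CHIP of order $m$ at $x_0$ if $N_S(x_0)=\Sigma_m$.*

The *Hölder exponent* of a function on a subset of $I$ is the supremum of those $\gamma\in(0,1]$ for which it is $\gamma$-Hölder, or $0$ if there are none. An *exponent sequence* is a finite or infinite nonincreasing sequence in $(0,1]$.

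**DEFINITION 2.2.** (i) *An $r$-frame at $x_0$ is a family of bounded linear maps $A_i:X\to\mathbb R^r$, $i\in I(x_0)$, such that $N_i\subseteq A_i^*(\mathbb R^r)$. Given a frame, $h(z)$ denotes the Hölder exponent of $i\mapsto A_iz$ on $I(x_0)$.*

(ii) *A finite or infinite sequence $(z_n)$ in $Z$ is independent at $x_0$ if no nontrivial finite linear combination of its terms is annihilated by all of $\bigcup_iN_i$.*

*Remark* 2.1. Let $X=C(I,\mathbb R^r)$ and $C_i=\{u:u(i)\in\Omega_i\}$, with $\Omega_i$ closed and convex. The evaluations $A_iu=u(i)$ form an $r$-frame, because each member of $N_i$ vanishes on $\ker A_i$. Likewise, let $C_i=\{g_i\le0\}$, where $g_i$ is continuous, convex, somewhere negative, and Gâteaux differentiable at $x_0$. Then the derivatives $g_i'(x_0)$ form a $1$-frame.

We write $\dim_H$ and $\overline{\dim}_B$ for the Hausdorff and upper box dimensions, and recall that $\dim_H(I^m)\le m\,\overline{\dim}_BI$. For $d>0$, the space $I$ is *Ahlfors $d$-regular* if it carries a Borel measure giving each ball of radius $\delta\le1$ a mass between $a^{-1}\delta^d$ and $a\delta^d$, for some constant $a$. Both dimensions then equal $d$.

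The following result of Keleti, Máthé, and Zindulka [7, Theorem 1.1] is needed only to treat irregular index spaces.

**THEOREM 2.1.** *If $k$ is a positive integer, every compact metric space of Hausdorff dimension greater than $k$ admits a Lipschitz surjection onto $[0,1]^k$.*

We shall find normals with no finite decomposition by a random choice. Combining a random series with a covering argument is a familiar technique in the theory of prevalence; see [6]. Let $\mu$ be the product Lebesgue measure on $[0,1]^{\mathbb N}$. Given $v_k\in N_S(x_0)$ with $\|v_k\|\le1$, put

$$V(\xi)=\sum_{k\ge1}2^{-k}\xi_kv_k,\qquad \xi\in[0,1]^{\mathbb N}. \tag{2.2}$$

Then $V(\xi)\in N_S(x_0)$, since this convex cone is closed in the Banach space $X^*$.

**LEMMA 2.1.** (i) *Let $R:X^*\to\mathbb R^D$ be bounded and linear, and suppose that the $Rv_k$ span $\mathbb R^D$. Then $\mu\{RV\in E\}=0$ for every Lebesgue null set $E$.*

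(ii) *Let $W$ be a closed subspace of $X^*$, and suppose that the $v_k$ span an infinite dimensional space modulo $W$. Then for every $D\in\mathbb N$ there is $c$ such that*

$$\mu\{\operatorname{dist}(V,W)\le\eta\}\le c\eta^D\quad\text{for all }\eta>0.$$

*Proof.* For (i), select $D$ indices for which the $Rv_k$ form a basis. With the other coordinates of $\xi$ fixed, $RV$ is an invertible affine function of the selected coordinates. Apply Fubini's theorem.

For (ii), select $D$ indices for which the $v_k$ are linearly independent modulo $W$. There is $b>0$ such that sums over these indices satisfy

$$\operatorname{dist}\Big(\sum2^{-k}s_kv_k,W\Big)\ge b\max|s_k|.$$

With the other coordinates fixed, the set in question therefore has diameter at most $2\eta/b$ in the maximum norm. Fubini's theorem gives the bound $(2\eta/b)^D$. □

## 3. Hölder continuity of the normals and necessary conditions.

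The next lemma takes the place of Sard's theorem. Informally, the $rm$ multipliers can account for $rm$ coordinates, and the remaining coordinates must be produced by moving the indices.

**LEMMA 3.1.** *Let $x_0\in S\cap\operatorname{qri}C$ and fix an $r$-frame at $x_0$. Let $z_1,\dots,z_D$ be independent at $x_0$, with $h(z_n)\ge\alpha_n$ for an exponent sequence $(\alpha_n)$. Put $R_Dx^*=(\langle x^*,z_n\rangle)_{n\le D}$. If*

$$\sigma:=\sum_{rm<n\le D}\alpha_n>\dim_H(I^m),$$

*then $R_D(\Sigma_m)$ is a Lebesgue null subset of $\mathbb R^D$.*

*Proof.* Choose $\theta\in(0,1)$ with $\theta\sigma>\dim_H(I^m)$, and put $\gamma_n=\theta\alpha_n$. Independence implies that $I(x_0)\ne\emptyset$. For $t=(i_1,\dots,i_m)\in I(x_0)^m$, let $B(t)$ be the $D\times rm$ matrix whose $n$th row is

$$B_n(t)=(A_{i_1}z_n,\dots,A_{i_m}z_n).$$

There is a constant $L$ such that

$$|B_n(t)|\le L,\qquad |B_n(t)-B_n(s)|\le L\rho(s,t)^{\gamma_n}\qquad(n\le D). \tag{3.1}$$

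Since $R_D$ vanishes on $N_C(x_0)$, the set $R_D(\Sigma_m)$ is covered by the positive integer multiples of

$$E=\{B(t)\lambda:t\in I(x_0)^m,\ |\lambda|\le1\}.$$

It suffices to prove that $E$ is null.

Let $U\subseteq I(x_0)^m$ be nonempty and of diameter at most $\delta\in(0,1]$. Let $E_U$ be the part of $E$ obtained from $t\in U$. Fix $s\in U$ and put $T=\operatorname{diag}(\delta^{-\gamma_n})$. The range $H$ of $TB(s)$ has dimension $q\le rm$. In a matrix whose columns form a basis of $H$, choose a set $P$ of $q$ rows whose minor has the largest absolute value; take $P=\emptyset$ if $q=0$. By Cramer's rule, there are coefficients $|c_{np}|\le1$ such that

$$y_n=\sum_{p\in P}c_{np}y_p\qquad(y\in H,\ n\notin P).$$

By (3.1), each $y\in TE_U$ lies within $L$ of $H$ in the maximum norm, and

$$|y_p|\le L\delta^{-\gamma_p}\quad(p\in P),\qquad \Big|y_n-\sum_{p\in P}c_{np}y_p\Big|\le(rm+1)L\quad(n\notin P).$$

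These inequalities define a parallelepiped of volume at most $c\prod_{p\in P}\delta^{-\gamma_p}$, where $c$ does not depend on $U$ or $\delta$. Hence $E_U$ has outer measure at most

$$c\prod_{n\notin P}\delta^{\gamma_n}\le c\,\delta^{\theta\sigma}.$$

The last inequality holds because $|P|\le rm$ and $(\gamma_n)$ is nonincreasing. Since $\theta\sigma>\dim_H(I^m)$, we can cover $I(x_0)^m$ by sets of diameters at most $\delta_k\in(0,1]$ with $\sum_k\delta_k^{\theta\sigma}$ arbitrarily small. Thus $E$ is null. □

**THEOREM 3.1.** *Let $x_0\in S\cap\operatorname{qri}C$ and fix an $r$-frame at $x_0$. Let $(z_n)$ be independent at $x_0$, with $h(z_n)\ge\alpha_n$ for an exponent sequence $(\alpha_n)$.*

(i) *If the system has the strong CHIP of order $m$ at $x_0$, then $\sum_{n>rm}\alpha_n\le\dim_H(I^m)$.*

(ii) *If $\overline{\dim}_BI<\infty$ and the system has the strong CHIP at $x_0$, then $\sum_n\alpha_n<\infty$.*

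*Proof.* By independence, the convex cone $R_D(N_S(x_0))$ spans $\mathbb R^D$ for each $D$ not exceeding the length of the sequence. It therefore has an interior point, and (i) follows from Lemma 3.1.

For (ii), suppose that $\sum\alpha_n=\infty$. Choose the $v_k$ in (2.2) so that the $R_Dv_k$ span $\mathbb R^D$ for every $D$. For each $m$, Lemma 3.1 applies when $D$ is large. Lemma 2.1(i) then gives $\mu\{V\in\Sigma_m\}=0$. Consequently $V(\xi)\in N_S(x_0)\setminus\bigcup_m\Sigma_m$ for almost every $\xi$, and the strong CHIP fails. □

**COROLLARY 3.1.** *Assume* (a) *and* (b) *of Theorem LN and $\overline{\dim}_BI<\infty$. Let $x_0\in S\cap\operatorname{qri}C$. Suppose that, for some $r$-frame at $x_0$ and some $\alpha>0$, the subspace $\{z\in Z:h(z)\ge\alpha\}$ is dense in $Z$. Then the system has the strong CHIP at $x_0$ if and only if the restrictions to $Z$ of the members of $\bigcup_iN_i$ span a finite dimensional space.*

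*Proof.* Let $Y$ be the closed subspace of $Z$ annihilated by $\bigcup_iN_i$. The stated condition means that $\dim Z/Y<\infty$. If it fails, the given dense subspace has an infinite dimensional image in $Z/Y$. It thus contains an infinite independent sequence, and Theorem 3.1(ii), with $\alpha_n\equiv\alpha$, excludes the strong CHIP.

Conversely, let $\bar x\in C\cap\operatorname{int}S_0$. Write $Z=Y+Z_0$, where $Z_0$ is finite dimensional and contains $\bar x-x_0$. By (2.1), it suffices to decompose a given $v\in N_{S_0}(x_0)$. For any finite dimensional subspace $Z_1\supseteq Z_0$, Theorem LN with base-set $x_0+Z_1$ shows that $v$ agrees on $Z_1$ with a finite sum of members of $\bigcup_iN_i$. Taking $Z_1=Z_0+\mathbb Ry$ for $y\in Y$ shows that $v$ vanishes on $Y$. Taking $Z_1=Z_0$ then gives such a sum $w$ with $v-w\in Z^\perp=N_C(x_0)$. □

We turn to systems whose normal cones may be infinite dimensional. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $\omega(0)=\omega(0+)=0$. It is of *power type* if, for some $\alpha>0$, the inequality $\omega(\delta)\le\delta^\alpha$ holds for arbitrarily small $\delta>0$.

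**DEFINITION 3.1.** (i) *The system has $\omega$-continuous normals at $x_0$ if, for each $i\in I(x_0)$ and $w\in N_i$, there is a constant $L(i,w)$ such that*

$$\operatorname{dist}(w,N_j)\le L(i,w)\,\omega(\rho(i,j))\qquad(j\in I(x_0)).$$

(ii) *For finite $J\subseteq I$, let $W_J$ be the weak\* closed linear span of $N_C(x_0)\cup\bigcup_{j\in J}N_j$. The system is finitely spanned at $x_0$ if $N_S(x_0)\subseteq W_J$ for some finite $J$.*

Every system covered by Theorem LN is finitely spanned at $x_0$. Indeed, it has the strong CHIP there, and either $Z^\perp$ has finite codimension or all but finitely many $N_i$ lie in $Z^\perp$.

**THEOREM 3.2.** *Let $X$ be separable, let $\overline{\dim}_BI<\infty$, and let $\omega$ be of power type. If a CCS-system has $\omega$-continuous normals and the strong CHIP at $x_0\in S$, then it is finitely spanned at $x_0$.*

*Proof.* Suppose otherwise; in particular, $I(x_0)\ne\emptyset$. Then $N_S(x_0)$ spans an infinite dimensional space modulo every $W_J$. For if finitely many normals spanned it modulo some $W_J$, we could decompose them and add the indices used to $J$.

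Since $X$ is separable, we may choose $(v_k)$ weak\* dense in $\{v\in N_S(x_0):\|v\|\le1\}$. The sum of $W_J$ and a finite dimensional subspace is weak\* closed. Hence the $v_k$ also span an infinite dimensional space modulo every $W_J$. Define $V$ by (2.2).

Fix $d>\overline{\dim}_BI$ and an exponent $\alpha$ as in the definition of power type. For each $m$, choose an integer $D=D(m)$ with $\alpha D>md$. For a tuple $t$, let $W_t$ be the space associated with its set of entries. Put

$$T_{m,k}=\big\{t\in I(x_0)^m:\ \mu\{\operatorname{dist}(V,W_t)\le\eta\}\le k\eta^D\text{ for all }\eta>0\big\}.$$

By Lemma 2.1(ii), these sets increase to $I(x_0)^m$ as $k\to\infty$. Let $\Gamma_{m,k}$ consist of the sums $w_0+w_1+\dots+w_m$ with

$$w_0\in N_C(x_0),\qquad(i_1,\dots,i_m)\in T_{m,k},\qquad w_j\in N_{i_j},\qquad L(i_j,w_j)\le k.$$

By the strong CHIP, the countably many sets $\Gamma_{m,k}$ cover $N_S(x_0)$.

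Take a small $\delta$ with $\omega(\delta)\le\delta^\alpha$. Partition $T_{m,k}$ into at most $\delta^{-md}$ nonempty sets of diameter at most $\delta$, and select a tuple $s$ from each. Every member of $\Gamma_{m,k}$ has distance at most $mk\delta^\alpha$ from one of the selected spaces $W_s$. Therefore $\{V\in\Gamma_{m,k}\}$ has outer measure at most

$$\delta^{-md}\,k\,(mk\delta^\alpha)^D.$$

This tends to zero along the admissible values of $\delta$. Thus $[0,1]^{\mathbb N}$ is a countable union of null sets, a contradiction. □

## 4. Thin sets and convex combinations of prescribed length.

Fix an integer $M\ge1$. We construct a small subset of a cube whose convex combinations of length $M$ fill the cube, and then parametrize it by $I$. The first $M-1$ coordinates will determine the weights. Every later coordinate must then be attained with those same weights, so the weights must be kept away from zero.

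For $E\subseteq[0,1]$ and $k\ge1$, let $\kappa_k(E)$ be the number of intervals $[a2^{-k},(a+1)2^{-k})$, $a\in\mathbb Z$, that meet $E$. Put

$$\Lambda=\Big\{\lambda\in\mathbb R^M:\ \sum_j\lambda_j=1,\ \ \lambda_j\ge\frac1{2M}\text{ for all }j\Big\}.$$

**LEMMA 4.1.** *There is $G\subseteq[0,1]$ with $\kappa_k(G)=O(k)$ such that every $y\in[0,1]^{M-1}$ equals $\sum_{j=1}^M\lambda_jg_j$ for some $\lambda\in\Lambda$ and $g_j\in G^{M-1}$.*

*Proof.* Let $G$ consist of the numbers in $[0,1]$ of the form $a2^{-l}$ or $1-a2^{-l}$, where $l\ge0$ and $0\le a\le6M$ are integers. There are $O(k)$ such numbers with $l\le k$, and the others lie within $6M2^{-k}$ of $\{0,1\}$. Hence $\kappa_k(G)=O(k)$.

Each coordinate of $y$ can be written as

$$y_n=b_n+\theta_n\eta_n,\qquad 0\le\theta_n\le1,\qquad b_n,\ b_n\pm2M\eta_n\in G.$$

For $y_n=0$, take $b_n=\eta_n=\theta_n=0$. For $0<y_n\le\frac12$, choose $\eta_n=2^{-l}$ with $2M\eta_n\le y_n<4M\eta_n$, and put $b_n=\eta_n\lfloor y_n/\eta_n\rfloor$. The three required numbers are then integer multiples of $\eta_n$ between $0$ and $\min\{1,6M\eta_n\}$. For $y_n>\frac12$, reflect the representation of $1-y_n$; this changes the sign of $\eta_n$.

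Let $e_n$ be the unit vectors of $\mathbb R^{M-1}$, let $b=(b_n)$, and set

$$\lambda_M=\frac1M\Big(1-\sum_{n<M}\frac{\theta_n}{2M}\Big),\qquad g_M=b-2M\sum_{n<M}\eta_ne_n,$$

$$\lambda_n=\lambda_M+\frac{\theta_n}{2M},\qquad g_n=b+2M\eta_ne_n\qquad(n<M).$$

Then $\lambda\in\Lambda$, and the $n$th coordinate of $\sum_j\lambda_jg_j$ is $b_n+2M\eta_n(\lambda_n-\lambda_M)=y_n$. □

The next lemma adapts the classical device of distributing blocks of digits among several sets (see [4, Chapter 7]). We enlarge the ranges of the digits so that a single set works for all weights in $\Lambda$.

**LEMMA 4.2.** *There is $F\subseteq[0,1]$ with $\kappa_k(F)\le2^{k/M+O(\sqrt k)}$ such that*

$$\lambda_1F+\dots+\lambda_MF=[0,1]\quad\text{for every }\lambda\in\Lambda.$$

*Proof.* Put $\delta_l=2^{-l^2}$ for $l\ge0$. For $1\le j\le M$, let

$$F_j=\Big\{\sum_{l\ge1,\ l\equiv j\ (\mathrm{mod}\ M)}a_l\delta_l:\ a_l\in\mathbb Z,\ 0\le a_l\delta_l\le2M\delta_{l-1}\Big\}.$$

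Define

$$F'=[0,1]\cap\bigcup_{j=1}^M\bigcup_{b=0}^{2M}\Big(\frac b{4M}+F_j\Big),\qquad F=F'\cup(1-F').$$

In $F_j$, the number of choices of the digits with $l\le L$ is

$$\prod_{1\le l\le L,\ l\equiv j}\big(2M\,2^{2l-1}+1\big)=2^{L^2/M+O(L)}.$$

The remaining terms sum to at most $4M\delta_L$. Taking $L=\lceil\sqrt k\rceil$ gives the estimate for $\kappa_k(F)$.

Let $\lambda\in\Lambda$. By symmetry, it suffices to represent $y\in[0,\frac12]$. Write $y=b/(4M)+R_0$, with an integer $0\le b\le2M$ and $0\le R_0<1/(4M)$. For $l=1,2,\dots$, take $j\equiv l\pmod M$ and put

$$a_l=\Big\lfloor\frac{R_{l-1}}{\lambda_j\delta_l}\Big\rfloor,\qquad R_l=R_{l-1}-\lambda_ja_l\delta_l.$$

Then $0\le R_l<\delta_l$ and $a_l\delta_l\le2MR_{l-1}\le2M\delta_{l-1}$. These digits define $s_j\in F_j$ with $\sum_j\lambda_js_j=R_0$. In particular, $0\le s_j\le2MR_0<\frac12$. The points $b/(4M)+s_j$ therefore lie in $F'$, and their weighted sum is $y$. □

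The following two lemmas encode points of these sets by binary sequences, and binary sequences by points of $I$.

**LEMMA 4.3.** *For nonempty $E\subseteq[0,1]$, there is a map $E\to\{0,1\}^{\mathbb N}$ such that, whenever $|x-y|\ge2^{-k}$ with $k\ge1$, the images of $x$ and $y$ differ at a position not exceeding $1+\log_2(2k^2\kappa_k(E))$.*

*Proof.* Let $\nu_k(x)$ be the number of intervals counted by $\kappa_k(E)$ that lie entirely to the left of $x$. Put

$$\phi(x)=\sum_{k\ge1}\frac{\nu_k(x)}{2k^2\kappa_k(E)}\in[0,1).$$

Each $\nu_k$ is nondecreasing. If $x,y\in E$ and $y-x\ge2^{-k}$, then $\nu_k(y)>\nu_k(x)$, so $\phi(y)-\phi(x)\ge1/(2k^2\kappa_k(E))$. Assign to $x$ a binary expansion of $\phi(x)$. □

**LEMMA 4.4.** *Suppose that $I$ is Ahlfors $d$-regular, or that $0<d<\dim_HI$. There are a map $\iota:\{0,1\}^{\mathbb N}\to I$ and a constant $c\ge0$ such that*

$$\rho(\iota(\sigma),\iota(\sigma'))\ge2^{-\ell/d-c\sqrt\ell}$$

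*whenever $\sigma$ and $\sigma'$ differ at a position not exceeding $\ell$.*

*Proof.* First let $I$ be $d$-regular, and again put $\delta_l=2^{-l^2}$. The $\delta_{l+1}$-balls centered at a maximal $\delta_{l+1}$-separated subset of a ball of radius $\delta_l/8$ cover that ball. Comparing measures, we obtain $l_0$ and positive integers $b_l=2dl+O(1)$, $l\ge l_0$, such that every ball of radius $\delta_l/8$ contains $2^{b_l}$ points that are $\delta_{l+1}$-separated. Fix a list of such points for each $l$ and each center.

Start from a fixed point $p_{l_0}$ and divide $\sigma$ into consecutive blocks of lengths $b_{l_0},b_{l_0+1},\dots$. Let the block numbered $l$ select $p_{l+1}$ from the list at $p_l$. Put $\iota(\sigma)=\lim p_l$. Then $\rho(\iota(\sigma),p_l)\le\delta_l/4$.

If $\sigma$ and $\sigma'$ first differ in block $l$, their images are at least $\delta_{l+1}/2$ apart. Moreover, $\ell>b_{l_0}+\dots+b_{l-1}=dl^2+O(l)$. Hence $(l+1)^2\le\ell/d+O(\sqrt\ell)$, which gives the estimate.

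If $0<d<\dim_HI$, take an integer $k\ge d$. The compact metric space $(I,\rho^{d/k})$ has Hausdorff dimension greater than $k$. Theorem 2.1 gives a surjection $\pi:I\to[0,1]^k$ with $|\pi(s)-\pi(t)|\le L\rho(s,t)^{d/k}$. Compose the map already constructed for the $k$-regular space $[0,1]^k$ with any right inverse of $\pi$. □

**THEOREM 4.1.** *Let $r,m\in\mathbb N$ and let $(\alpha_n)$ be an exponent sequence. Assume one of the following conditions:*

(α) *$I$ is Ahlfors $d$-regular and $\sum_{n>rm}\alpha_n\le md$;*

(β) $\sum_{n>rm}\alpha_n<m\dim_HI$.

*Then there are functions $u_n:I\to[0,1]^r$ of Hölder exponents at least $\alpha_n$, with $u_1\equiv(1,\dots,1)$, having the following property. Whenever $y_1=1$ and $y_n\in[0,1]$ for all $n$, there are $t_1,\dots,t_m\in I$ and $\lambda^1,\dots,\lambda^m\in\mathbb R_+^r$ such that*

$$y_n=\sum_{j=1}^m\langle\lambda^j,u_n(t_j)\rangle\quad\text{for all }n. \tag{4.1}$$

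*Under* (β), *each $u_n$ can be taken $\alpha_n$-Hölder.*

*Proof.* Put $M=rm$. We may assume that the sequence has at least $M$ terms, by repeating its last term and later discarding the extra functions. If it then has only one term, the assertion is trivial.

Under (α), put $\beta_n=\alpha_n$. Under (β), choose $d\in(0,\dim_HI)$ and $\varepsilon>0$ so that the numbers $\beta_n=(1+\varepsilon)\alpha_n$ satisfy

$$\sum_{n>M}\beta_n\le md. \tag{4.2}$$

In both cases, (4.2) holds and Lemma 4.4 applies.

Let $K=\prod_{n\ge2}E_n$, where $E_n=G$ for $n\le M$ and $E_n=F$ for $n>M$. Given $(y_n)$, apply Lemma 4.1 to $(y_2,\dots,y_M)$. Then apply Lemma 4.2, with the weights just obtained, to each later coordinate. This shows that

$$(y_n)_{n\ge2}\text{ is a convex combination of }M\text{ points of }K. \tag{4.3}$$

We next define $\Phi:K^r\to I$. A point $w\in K^r$ has coordinates $w_{n,a}\in E_n$, where $n\ge2$ and $1\le a\le r$. Encode each coordinate by Lemma 4.3. Assign to the $q$th digit of the coordinate $(n,a)$ the time

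$$q^2\quad\text{if }n\le M,\qquad\qquad \frac{Mdq}{\beta_n}\quad\text{if }n>M.$$

By (4.2), the number of digits with time at most $\tau$ is at most

$$rM\sqrt\tau+r\sum_{n>M}\frac{\beta_n\tau}{Md}\le\tau+rM\sqrt\tau. \tag{4.4}$$

We can therefore list all digits in a single sequence in order of time, breaking ties by a fixed rule. Let $\Phi(w)$ be the image of this sequence under $\iota$.

Suppose that $|w_{n,a}-w'_{n,a}|\ge2^{-k}$. In the following estimates, constants may depend on $n$. If $n>M$, the codes of these coordinates differ within the first $k/M+O(\sqrt k)$ digits. By (4.4), the merged sequences differ within the first $kd/\beta_n+O(\sqrt k)$ positions. Hence

$$\rho(\Phi(w),\Phi(w'))\ge2^{-k/\beta_n-O(\sqrt k)}. \tag{4.5}$$

If $n\le M$, the codes differ within the first $O(\log(k+1))$ digits, and the same argument gives

$$\rho(\Phi(w),\Phi(w'))\ge2^{-O(\log^2(k+1))}. \tag{4.6}$$

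In particular, $\Phi$ is injective. Define $f_{n,a}(\Phi(w))=w_{n,a}$ on its image. Apply (4.5) or (4.6) with $2^{-k}\le|w_{n,a}-w'_{n,a}|\le2^{1-k}$. It follows that $f_{n,a}$ is $\gamma$-Hölder, with some constant $L_\gamma$, for every $\gamma\in(0,1]$ with $\gamma<\beta_n$.

Fix $(n,a)$ and put $\psi(\delta)=\inf_\gamma L_\gamma\delta^\gamma$, the infimum being over these $\gamma$. This function is nondecreasing and concave and vanishes at $0$, so it is subadditive. McShane's formula [10], truncated at $1$,

$$u_{n,a}(t)=\min\Big\{1,\ \inf_{s\in\Phi(K^r)}\big(f_{n,a}(s)+\psi(\rho(s,t))\big)\Big\},$$

therefore extends $f_{n,a}$ to a function $I\to[0,1]$ satisfying all the same Hölder estimates. The functions $u_n=(u_{n,1},\dots,u_{n,r})$ have the required regularity.

Finally, divide the $M$ points in (4.3) into $m$ groups of $r$. Let $t_j$ be the image of the $j$th group under $\Phi$, and let $\lambda^j$ be its vector of weights. This gives (4.1) for $n\ge2$. For $n=1$, it holds because the weights sum to one. □

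## 5. Sharpness of the necessary conditions.

We now convert Theorem 4.1 into a system of restricted range constraints.

**THEOREM 5.1.** *Under the hypotheses of Theorem 4.1, let $X=C(I,\mathbb R^r)$ with the uniform norm, and put*

$$C=\overline{\operatorname{span}}\{u_n\},\qquad C_t=\{u\in X:u(t)\in\mathbb R_+^r\}\quad(t\in I). \tag{5.1}$$

*This system satisfies* (a) *and* (b) *of Theorem LN and has the strong CHIP of order $m$ at every point of $S$. The sequence $(u_n)$ is independent at $0$, and $h(u_n)\ge\alpha_n$ for the frame $A_tu=u(t)$.*

*Proof.* We have $u_1\in C\cap\operatorname{int}S_0$. If $u\in C_s$, then $u+\|u(t)-u(s)\|_\infty u_1$ belongs to $C_t$ and tends to $u$ as $t\to s$. This proves (a) and (b).

Let $x\in S$ and $x^*\in N_S(x)$, and put $\varphi=-x^*$. Since $S$ is a convex cone, $\varphi\ge0$ on $S$ and $\varphi(x)=0$. Both $u_n$ and $u_1-u_n$ lie in $S$, so

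$$0\le\varphi(u_n)\le\varphi(u_1).$$

If $\varphi(u_1)=0$, then $x^*\in C^\perp=N_C(x)$. Otherwise we may normalize so that $\varphi(u_1)=1$. Applying (4.1) to $y_n=\varphi(u_n)$ and using continuity, we obtain

$$\varphi(u)=\sum_{j=1}^m\langle\lambda^j,u(t_j)\rangle\qquad(u\in C).$$

At $u=x$, the terms are nonnegative and sum to zero. Each term therefore vanishes, so $-A_{t_j}^*\lambda^j\in N_{C_{t_j}}(x)$. The sum of these $m$ normals differs from $x^*$ by an element of $N_C(x)$.

Finally, suppose that a finite sum $\sum c_nu_n$ is annihilated by every $N_{C_t}(0)$. Then it vanishes on $I$. By (4.1), $\sum c_ny_n=0$ for every admissible $(y_n)$, and so all $c_n$ are zero. The estimate for $h(u_n)$ is part of Theorem 4.1. □

Say that a CCS-system indexed by $I$ has *type $(r,(\alpha_n))$ at $x_0$* if $x_0\in S\cap\operatorname{qri}C$ and there are an $r$-frame and an independent sequence $(z_n)$ at $x_0$ with $h(z_n)\ge\alpha_n$ for all $n$. Our main result is as follows.

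**THEOREM 5.2.** *Let $I$ be Ahlfors $d$-regular, let $r,m\in\mathbb N$, and let $(\alpha_n)$ be an exponent sequence.*

(i) *Some system of type $(r,(\alpha_n))$ at a point has the strong CHIP of order $m$ there if and only if $\sum_{n>rm}\alpha_n\le md$.*

(ii) *Some system of type $(r,(\alpha_n))$ at a point has the strong CHIP there if and only if $\sum_n\alpha_n<\infty$.*

*In both cases, the system can be chosen to satisfy* (a) *and* (b) *of Theorem LN and to have the stated form of the strong CHIP at every feasible point.*

*Proof.* Necessity follows from Theorem 3.1, since $\dim_H(I^m)\le md$. Sufficiency follows from Theorem 5.1; for (ii), take $m\ge d^{-1}\sum_n\alpha_n$. □

**COROLLARY 5.1.** *Let $I$ be Ahlfors $d$-regular and let $(\alpha_n)$ be an exponent sequence. Consider linearly independent real functions $u_1=1,u_2,\dots$ on $I$ with Hölder exponents at least $\alpha_1,\alpha_2,\dots$. They can be chosen so that every finite positive Borel measure on $I$ has a positive quadrature formula with at most $m$ nodes, exact for all $u_n$, if and only if $\sum_{n>m}\alpha_n\le md$. With "finitely many" in place of "at most $m$," the condition is $\sum_n\alpha_n<\infty$.*

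*Proof.* Form (5.1) with $r=1$. Since $1\in C$, every positive functional on $C$ is represented by a positive measure, by the Hahn–Banach and Riesz theorems. The cone $N_{C_t}(0)$ consists of the nonpositive multiples of evaluation at $t$. Thus the two quadrature properties are precisely the strong CHIP of order $m$ and the strong CHIP at $0$. Apply Theorems 3.1 and 5.1. □

*Example* 5.1. For $D$ independent directions with a common exponent bound $\alpha$, the least order attainable over a $d$-regular index space is

$$\Big\lceil\frac{\alpha D}{d+r\alpha}\Big\rceil.$$

For $I=[0,1]$, $r=1$, $D=5$, and $\alpha=2/3$, this order is two. Here the last three exponents cannot be divided into two groups with sums at most one. This illustrates why Lemma 4.2 shares each coordinate among all the indices. For infinitely many directions over $[0,1]$, the sequence $\alpha_n=1/n^2$ allows order one, whereas $\alpha_n=1/n$ excludes the strong CHIP for every $r$.

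*Remark* 5.1. Two refinements are not settled here. When equality holds in (1.2), our functions are Hölder of every order less than $\alpha_n$, and we do not decide when order $\alpha_n$ itself is attainable. For a general compact $I$, Theorems 3.1 and 5.1 place the threshold between $m\dim_HI$ and $\dim_H(I^m)$. These numbers agree if $\dim_HI=\overline{\dim}_BI$, but can differ otherwise.

It remains to show that the assumption on $\omega$ in Theorem 3.2 is exact. The example is a quantitative form of the space-filling idea in [3, Remark 17].

**THEOREM 5.3.** *Let $X$ be separable and infinite dimensional, let $0<\dim_HI\le\overline{\dim}_BI<\infty$, and let $\omega$ be a modulus. The following statements are equivalent.*

(i) *$\omega$ is of power type.*

(ii) *Every CCS-system in $X$, indexed by $I$, that has $\omega$-continuous normals and the strong CHIP at a point is finitely spanned there.*

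*If* (i) *fails, a counterexample exists for every infinite dimensional closed convex base-set $C$ and every $x_0\in\operatorname{qri}C$. Its sets $C_i$ are half-spaces, it satisfies* (a) *and* (b) *of Theorem LN, and it has the strong CHIP of order one at every feasible point.*

*Proof.* Theorem 3.2 gives (i) ⇒ (ii). Suppose that (i) fails, and fix $C$ and $x_0$ as stated; for example, $C=X$ and $x_0=0$. Then every Hölder function on $I$ has a multiple of $\omega$ as a modulus of continuity.

Apply Theorem 4.1(β) with $r=m=1$ and an infinite exponent sequence of sufficiently small sum. We obtain a surjection $(u_n)_{n\ge2}$ from $I$ onto $\prod_{n\ge2}[0,1]$ and constants $L_n$ with

$$|u_n(s)-u_n(t)|\le L_n\omega(\rho(s,t)).$$

Choose a biorthogonal sequence $(z_n,f_n)$ in $Z\times X^*$ with $x_0-z_1\in C$. Choose $\varepsilon_n>0$ with $\sum_{n\ge2}\varepsilon_n(1+L_n)\|f_n\|\le1$, and define

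$$a(t)=f_1+\sum_{n\ge2}\varepsilon_nu_n(t)f_n,\qquad C_t=\{x:\langle a(t),x-x_0\rangle\le0\}.$$

Then $\|a(s)-a(t)\|\le\omega(\rho(s,t))$, so the normals are $\omega$-continuous at $x_0$. Since $a$ is bounded and $\langle a(t),z_1\rangle=1$, we have $x_0-z_1\in C\cap\operatorname{int}S_0$. Lower semicontinuity follows from

$$\operatorname{dist}(x,C_t)\le\|z_1\|\max\{0,\langle a(t),x-x_0\rangle\}.$$

The set $a(I)$ is norm compact, and it is convex by surjectivity. It lies in the hyperplane $\langle\cdot,z_1\rangle=1$. Hence $\mathbb R_+a(I)$ is a weak\* closed convex cone. By the bipolar theorem, it is the negative polar of the cone $S_0-x_0$. For $x\in S_0$, every $v\in N_{S_0}(x)$ therefore has the form $\lambda a(t)$ with $\lambda\ge0$ and $\langle v,x-x_0\rangle=0$. Thus $v\in N_{C_t}(x)$, and (2.1) gives the strong CHIP of order one.

Since $N_C(x_0)=Z^\perp$, the restriction of each $W_J$ to $Z$ is finite dimensional. On the other hand, the span of $a(I)$ contains all the $f_n$, and their restrictions to $Z$ are linearly independent. The system is therefore not finitely spanned at $x_0$. □

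Our last example shows why the regularity assumptions of section 3 concern the normals rather than the values of the constraint functions.

*Example* 5.2. With $a$ as in the preceding proof, put

$$g_t(x)=\max_{s\in I}\big(\langle a(s),x-x_0\rangle-\rho(s,t)\big).$$

These functions are continuous and convex, and $|g_t(x)-g_{t'}(x)|\le\rho(t,t')$ for every $x$. A maximizing $s$ satisfies $\rho(s,t)\le2\max_I\|a\|\,\|x-x_0\|$. Hence $g_t(x_0)=0$ and $g_t$ is Fréchet differentiable at $x_0$, with derivative $a(t)\ne0$. The normal cone of $\{g_t\le0\}$ at $x_0$ is thus $\mathbb R_+a(t)$ (see, e.g., [5, p. 56]). Also,

$$S_0\subseteq\{g_t\le0\}\subseteq C_t.$$

Replacing each $C_t$ by $\{g_t\le0\}$ therefore preserves the intersection, the strong CHIP of order one, and the normal cones at $x_0$. The new system is not finitely spanned at $x_0$, although its constraint functions are uniformly Lipschitz in the index. □
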